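# Optimal Constraint Sets for Confounding Robust Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sensitivity analyses bound the value of a policy by minimizing over inverse probability weights, subject to a finite-sample version of the conditional moment constraints. Ishikawa and He (2023) proposed two kernel versions, a hard one that can be optimistic and a Gaussian process one that can be pessimistic. We ask which constraint set is best among all sets that depend only on the logged contexts and actions. Under the marginal sensitivity model, we show that the least possible sum of optimism and pessimism is an optimal transport cost, up to $O(n^{-1/2})$. When the conditional quantile lies in a kernel ball, we evaluate this cost in closed form under a delocalization condition. It is attained, constant included, by imposing a $\chi^2$-type constraint at every rank simultaneously. This set has no tuning parameter and contains the true weights with prescribed probability. For spectra decaying as $j^{-\beta}$, its bias is of order $n^{-\beta/(1+\beta)}$ if $\beta<1$ and $O(n^{-1/2})$ if $\beta>1$. At no rank do the two earlier constraints beat $n^{-\beta/(1+2\beta)}$ by more than a logarithm.

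## 1 INTRODUCTION

When the logging policy of a contextual bandit depends on unrecorded variables, the value of a new policy is not identified. The marginal sensitivity model of Tan (2006) confines each true inverse probability weight to a known interval, and minimizing over these intervals gives a lower bound on the value (Zhao et al., 2019). The true weights also satisfy a moment condition at every context and action. A sharp bound must use this condition (Dorn and Guo, 2023).

In a finite sample the condition cannot be imposed literally, since a context is typically seen only once. Ishikawa and He (2023) replace it with kernel conditional moment constraints (KCMC). Their hard constraint makes the weight errors orthogonal to the leading $D$ eigenvectors of a kernel matrix. Their Gaussian process (GP) constraint confines the same $D$ coordinates to an ellipsoid. Neither constraint looks at the rewards, so one feasible set serves every policy, which makes the approach convenient for policy learning.

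They observe that the first constraint can be too optimistic and the second too pessimistic. This raises a question that appears not to have been studied: *among all subsets of the weight space, which one balances the two errors best, and how much error is unavoidable?*

**Our contributions.** First, we answer the question for an arbitrary model of bounded rewards. The unavoidable error is an optimal transport cost between the rewards and a vector of independent biased coins. It is attained, up to $O(n^{-1/2})$, by a set that contains the true weights with high probability (Theorem 1).

Second, we introduce nested KCMC, which imposes a low-rank constraint at all ranks at once. It is a second-order cone constraint with finite-sample coverage. We bound its pessimism over kernel balls (Theorem 2).

Third, we prove that no constraint set does better, even by a constant factor, when the kernel is delocalized and the error dominates $n^{-1/2}$ (Theorem 3). The proof uses a Hamiltonian flow to align the coins with the conditional quantile while keeping them exactly independent.

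Finally, we compute the optimal constant for polynomial spectra and show that both single-rank constraints lose a power of $n$ (Corollary 1 and Theorem 4).

**Related work.** The closest work is Ishikawa and He (2023) and its extension by Ishikawa, He and Kanamori (2023), which studies consistency, asymptotic normality, specification bias and model selection for equality constraints. Tan (2024) also studies bounds defined by finitely many equality constraints. These papers do not optimize over the shape of the constraint set. Dorn et al. (2025) and Hess et al. (2025) fit conditional quantiles to the rewards, so their estimators fall outside the class considered here.

In distributionally robust optimization, Van Parys et al. (2021) identify optimal ambiguity sets. Lam (2019) and Gupta (2019) show that sets which cover the truth can be much larger than necessary. In our problem, coverage turns out to cost only $O(n^{-1/2})$.

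We borrow several ideas. The use of independent coins as a pivot for quantiles appears in Chernozhukov et al. (2009), and Carlier et al. (2016) connect quantile regression with optimal transport. Nested sums of squares underlie the adaptive Neyman test of Fan (1996). Pairing a spectral filter with a Gaussian prior on an ellipsoid is Pinsker's (1980) method, and adaptation through monotone filters follows Cavalier and Tsybakov (2001). Our filter and constant differ from Pinsker's because a transport cost replaces the Bayes risk. The invariance that we use is the one behind hybrid Monte Carlo (Duane et al., 1987).

## 2 BACKGROUNDS AND PROBLEM SETTINGS

### 2.1 Confounded Bandits With Box Constraints

We observe $n\ge2$ independent copies $(Y_i,T_i,X_i)$ of a reward, an action and a context. Actions are drawn from $\pi_{\rm base}(\cdot|X_i,U_i)$, where $U_i$ is unobserved. The observational probabilities $p_i=p_{\rm obs}(T_i|X_i)\in(0,1)$ are known. Unless stated otherwise, we condition on the design $(T_i,X_i)_{i\le n}$.

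Fix the sensitivity parameter $\Gamma>1$ and put
$$\tau=\frac1{1+\Gamma},\qquad v=\tau(1-\tau),\qquad \kappa_i=(1-p_i)(\Gamma-\Gamma^{-1}).$$
Tan's model says that
$$\frac{p_i}{\pi_{\rm base}(T_i|X_i,U_i)}=1+\kappa_iu_i\quad\text{for some } u\in\mathcal B:=[-\tau,1-\tau]^n .$$
The true $u_i$ are independent, and the conditional moment constraints say that they have mean zero.

For a policy $\pi$, define the rescaled rewards $r_i=\kappa_i\pi(T_i|X_i)Y_i/p_i$. We assume that they are bounded and choose units so that $|r_i|\le1$. Write $r_i=Q_i(\upsilon_i)$, where $Q_i$ is the quantile function of $r_i$ and the $\upsilon_i$ are independent uniform variables. The worst-case weights are
$$u_i^*=\mathbb 1\{\upsilon_i\le\tau\}-\tau .$$
Let $\hat V_{\rm IPW}=n^{-1}\sum_i\pi(T_i|X_i)Y_i/p_i$. Then $\hat V_{\rm IPW}+\langle u^*,r\rangle/n$ has unconditional mean $V_{\inf}^{\rm CMC}(\pi)$, the lower bound under the full conditional moment constraints (Dorn and Guo, 2023; Ishikawa and He, 2023).

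### 2.2 Constraint Sets, Optimism and Pessimism

A *constraint set* is any nonempty closed set $\mathcal C\subseteq\mathcal B$ determined by the design. It defines the estimator
$$\hat V_{\mathcal C}(\pi)=\hat V_{\rm IPW}+\frac1n\min_{u\in\mathcal C}\langle u,r\rangle .$$
If the rewards have law $P$, the bias of this estimator is
$$\mathrm{bias}_P(\mathcal C)=\frac1n\,\mathbb E_P\Big[\min_{u\in\mathcal C}\langle u,r\rangle-\langle u^*,r\rangle\Big].$$

A lower bound should be valid whatever the rewards are, and sharp when a working model holds. Let $\mathcal P_0$ be the set of all product laws on $[-1,1]^n$, and let $\mathcal P\subseteq\mathcal P_0$ be the working model. We define
$$\mathrm{Opt}(\mathcal C)=\sup_{P\in\mathcal P_0}\mathrm{bias}_P(\mathcal C),\qquad \mathrm{Pess}(\mathcal C)=\sup_{P\in\mathcal P}\{-\mathrm{bias}_P(\mathcal C)\}.$$

Fix $\alpha\in(0,1)$. We call $\mathcal C$ *honest* if $\mathbb P(u\in\mathcal C)\ge1-\alpha$ for every random $u\in\mathcal B$ with independent mean-zero coordinates. For an honest set, with probability at least $1-\alpha$,
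$$\hat V_{\mathcal C}(\pi)\le\frac1n\sum_i\frac{\pi(T_i|X_i)Y_i}{\pi_{\rm base}(T_i|X_i,U_i)}\quad\text{for all policies }\pi .$$
The right side is the unbiased estimator that we would use if the confounder were recorded.

Throughout, $\xi$ denotes a vector of independent coins with $\mathbb P(\xi_i=1-\tau)=\tau$ and $\mathbb P(\xi_i=-\tau)=1-\tau$. We write $d_{\mathcal C}$ for the $\ell_1$ distance to $\mathcal C$, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 1 (Optimism is a distance).** *Every constraint set satisfies $\mathrm{Opt}(\mathcal C)=\mathbb E\,d_{\mathcal C}(\xi)/n$. If $u\in\mathcal B$ has independent coordinates and $\mathbb P(u\in\mathcal C)\ge q>0$, then*
$$\mathbb E\,d_{\mathcal C}(u)\le\sqrt{(n/2)\log(1/q)} .$$
*In particular, an honest set has optimism $O(n^{-1/2})$.*

## 3 NESTED KERNEL CONDITIONAL MOMENT CONSTRAINTS

Let $K=\sum_j\lambda_j\psi_j\psi_j^T\ne0$ be a kernel matrix on the design, with $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal $\psi_j$. Let $\Pi_D$ be the projection onto the span of $\psi_1,\dots,\psi_D$.

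### 3.1 Single-rank Constraints

When $p_i$ is constant, the low-rank constraints of Ishikawa and He (2023) take the form
$$\mathcal C_D^{\rm hard}=\{u\in\mathcal B:\Pi_Du=0\},$$
$$\mathcal C_D^{\rm GP}=\Big\{u\in\mathcal B:\sum_{j\le D}g_j\langle\psi_j,u\rangle^2\le\sigma^2\chi_D^2(1-\alpha)\Big\}.$$
Here $g_j\in[0,1]$ are the ridge shrinkage factors, and $\sigma$ is expressed in the units of $u$. They advise choosing $\sigma^2$ to bound the variance of the weights, which can be as large as $v$. Their full-rank GP constraint is the case $D=n$.

### 3.2 Nested Constraints

A single ellipsoid allows slack of order $\sqrt D$, and the minimization can spend all of it in the most damaging direction. We prevent this by constraining every initial segment of the spectrum:
$$\mathcal C^{\rm nest}=\{u\in\mathcal B:\|\Pi_Du\|\le b_D\text{ for all }D\le n\},\qquad b_D=\sqrt{vD}+\sqrt{2\log\frac{D(D+1)}\alpha}.$$
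The resulting estimator is the value of a second-order cone program. It depends on $K$ only through the ordered eigenvectors.

**Lemma 2 (Coverage).** *The set $\mathcal C^{\rm nest}$ is honest for every $K$ and $n$.*

## 4 THEORETICAL ANALYSIS

In this section, $C$ and $c$ denote positive constants that depend only on $\Gamma$. All proofs are in the appendices.

### 4.1 The Unavoidable Error for a General Model

Draw $P$ from a finitely supported prior on $\mathcal P$, and then draw $(r,u^*)$ under $P$. Define
$$\mathcal W(\mathcal P)=\sup\frac1n\,\mathbb E\langle u^*-\xi,r\rangle ,$$
where the supremum runs over all such priors and all couplings of $(r,u^*)$ with $\xi$.

**Theorem 1 (Transport characterization).** *For every nonempty $\mathcal P\subseteq\mathcal P_0$ and every constraint set $\mathcal C$,*
$$\mathrm{Pess}(\mathcal C)+\mathrm{Opt}(\mathcal C)\ge\mathcal W(\mathcal P).$$
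*Moreover, there is a convex honest set with*
$$\mathrm{Pess}(\mathcal C)\le\mathcal W(\mathcal P)+\sqrt{\frac{\log(1/\alpha)}{2n}} .$$

Thus, up to $O(n^{-1/2})$, a set can be sharper than the best honest set only by the amount by which it is invalid.

### 4.2 The Exact Constant for Kernel Balls

Fix $L\ge1$. From now on, the working model $\mathcal P$ consists of the laws in $\mathcal P_0$ with two properties:

1. Each $r_i$ has a density bounded by $L$.
2. A vector $\eta$ of $\tau$-quantiles of the $r_i$ lies in the ellipsoid $\mathcal E=\{K^{1/2}a:\|a\|\le1\}$.

The second condition holds when the quantile function lies in the unit ball of the reproducing kernel Hilbert space. Other radii are absorbed into $K$.

Let $\mu\in(0,\lambda_1)$ be the unique solution of
$$L^2\mu=v\sum_{j:\lambda_j>\mu}\Big(\frac{\lambda_j}\mu-\frac\mu{\lambda_j}\Big).\tag{1}$$
Soft-threshold the spectrum at $\mu$, and set
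$$M=\sum_j\Big(\frac{\lambda_j}\mu-1\Big)_+\psi_j\psi_j^T,\qquad \mathcal G=\frac{v\operatorname{tr}M}{Ln},\qquad \ell=\max_i\,(M^2+2M)_{ii}.$$
The quantity $\mathcal G$ will be the unavoidable error. The quantity $\ell$ plays the role of a maximal leverage, and it is small when no observation carries much of $M$.

**Theorem 2 (Sharpness of nested KCMC).** *For every $K$,*
$$\mathrm{Pess}(\mathcal C^{\rm nest})\le\frac{C\sqrt{\log(e/\alpha)\operatorname{tr}K}}n.\tag{2}$$
*If $\ell\le1$, then also*
$$\mathrm{Pess}(\mathcal C^{\rm nest})\le(1+C\sqrt\ell)\,\mathcal G+C\sqrt{\frac\ell n}\,\log\frac n\alpha.\tag{3}$$

For every bounded kernel, (2) and Lemma 1 show that both errors are $O(n^{-1/2})$. For larger balls the error exceeds this order, and (3) identifies it.

**Theorem 3 (No constraint set does better).** *If $\ell\log n\le c$, then every constraint set satisfies*
$$\mathrm{Pess}(\mathcal C)+\mathrm{Opt}(\mathcal C)\ge(1-C\ell^{1/3})\,\mathcal G-\frac C{\sqrt n}.$$

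Suppose that $\alpha$ is fixed, $\ell\log^2n\to0$ and $\sqrt n\,\mathcal G\to\infty$. The results above then give
$$\inf_{\mathcal C}\{\mathrm{Pess}(\mathcal C)+\mathrm{Opt}(\mathcal C)\}\sim\mathrm{Pess}(\mathcal C^{\rm nest})\sim\mathcal G,\qquad \mathrm{Opt}(\mathcal C^{\rm nest})=o(\mathcal G).\tag{4}$$
The nested set uses neither $L$ nor the eigenvalues. It is therefore optimal simultaneously for all density bounds, radii and spectral decays that satisfy these conditions in the same ordered basis.

## 5 POLYNOMIALLY DECAYING SPECTRA

Suppose that $\lambda_j=B^2nj^{-\beta}$ and $\max_j\|\psi_j\|_\infty=O(n^{-1/2})$. The standard example is the Fourier basis on a regular grid. There, $\beta=2s/d$ gives a Sobolev-type ellipsoid of smoothness $s$ in dimension $d$. In this section all parameters other than $n$ and $D$ are fixed, and constants may depend on them.

**Corollary 1 (Optimal rate and constant).** *If $0<\beta<1$, then (4) holds with*
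$$\mathcal G\sim\frac vL\cdot\frac\beta{1-\beta}\left(\frac{(1-\beta^2)L^2B^2}{2\beta v}\right)^{1/(1+\beta)}n^{-\beta/(1+\beta)}.$$
*If $\beta>1$, the optimism and pessimism of $\mathcal C^{\rm nest}$ are both $O(n^{-1/2})$.*

No choice of rank allows the earlier constraints to match these rates.

**Theorem 4 (Single ranks lose a power of $n$).** *Let $\beta>0$ and $\sigma^2>v$. For all large $n$, every $1\le D\le n$, and $\mathcal C\in\{\mathcal C^{\rm hard}_D,\mathcal C^{\rm GP}_D\}$,*
$$\max\{\mathrm{Pess}(\mathcal C),\mathrm{Opt}(\mathcal C)\}\ge\frac{c\,n^{-\beta/(1+2\beta)}}{\log n}.$$
*Furthermore, $\mathrm{Pess}(\mathcal C_n^{\rm GP})\ge c$, so the bias of the full-rank GP estimator does not vanish.*

For instance, with one derivative in four dimensions, the single-rank constraints are limited to $n^{-1/4}$ up to a logarithm. Nested KCMC achieves $n^{-1/3}$ with the best possible constant.

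## 6 CONCLUSION

We determined the best trade-off between validity and sharpness that a constraint on the weights can achieve. For general reward models it is a transport cost. For delocalized kernel balls it is proportional to the trace of the soft-thresholded kernel matrix, and nested KCMC attains it without tuning.

Our results concern box constraints with known observational probabilities. The lower bounds apply to constraint sets chosen without the rewards. Methods that fit quantiles to the rewards are not subject to them and may have smaller bias. We have not run numerical experiments.

## A Optimism and Coverage

We repeatedly use the following inequality, valid for $u'\in\mathcal B$ and $r\in[-1,1]^n$:
$$\min_{u\in\mathcal C}\langle u,r\rangle\le\langle u',r\rangle+d_{\mathcal C}(u').\tag{5}$$

**Proof of Lemma 1.** Under every $P$, the vector $u^*$ has the law of $\xi$. Taking $u'=u^*$ in (5) gives $\mathrm{Opt}(\mathcal C)\le\mathbb E\,d_{\mathcal C}(\xi)/n$. For equality, let $r_i=-1$ with probability $\tau$ and $r_i=1$ otherwise. Then $\langle u-u^*,r\rangle=\|u-u^*\|_1$ for every $u\in\mathcal B$.

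Changing one coordinate of $u$ changes $d_{\mathcal C}(u)$ by at most one. McDiarmid's inequality therefore gives
$$q\le\mathbb P(d_{\mathcal C}(u)=0)\le\exp\{-2(\mathbb E\,d_{\mathcal C}(u))^2/n\}.\qquad\square$$

**Proof of Lemma 2.** A convex, 1-Lipschitz function of independent variables in intervals of length one exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Apply this to $\|\Pi_Du\|$. A mean-zero variable in $[-\tau,1-\tau]$ has variance at most $v$, so $\mathbb E\|\Pi_Du\|\le\sqrt{vD}$. The $D$th constraint thus fails with probability at most $\alpha/(D(D+1))$. These probabilities sum to less than $\alpha$. $\square$

## B Transport Characterization

**Proof of Theorem 1.** For any prior and coupling, take $u'=\xi$ in (5) and use Lemma 1. This gives
$$n\,\mathrm{Pess}(\mathcal C)\ge\mathbb E\langle u^*-\xi,r\rangle-n\,\mathrm{Opt}(\mathcal C),$$
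which proves the first claim.

For the second claim, let $\Phi$ be the set of convex functions $\varphi$ on $\mathcal B$ that are 1-Lipschitz in $\ell_1$ and satisfy $\mathbb E\varphi(\xi)=0$. This set is convex, and it is compact in the uniform norm by the Arzelà–Ascoli theorem. Define
$$\mathcal R(\varphi,P)=\mathbb E_P\Big[\langle u^*,r\rangle-\min_{u\in\mathcal B}\{\langle u,r\rangle+\varphi(u)\}\Big].$$
This functional is convex and continuous in $\varphi$.

Fix a finitely supported prior. Kantorovich duality for a continuous cost on compact spaces (Villani, 2009, Theorem 5.10) provides bounded functions $\omega$ and $\varphi_0$ with
$$\omega(r)-\varphi_0(\xi)\le\langle\xi,r\rangle,\qquad \mathbb E\omega(r)-\mathbb E\varphi_0(\xi)=\min_{\text{couplings}}\mathbb E\langle\xi,r\rangle .$$
Set $\varphi(u)=\sup_{r\in[-1,1]^n}\{\omega(r)-\langle u,r\rangle\}$. This function is convex and 1-Lipschitz in $\ell_1$, and it is at most $\varphi_0$ on the support of $\xi$. After subtracting one constant from $\omega$, $\varphi_0$ and $\varphi$, we have $\varphi\in\Phi$ and $\mathbb E\omega(r)\ge\min\mathbb E\langle\xi,r\rangle$. Since $\langle u,r\rangle+\varphi(u)\ge\omega(r)$ for all $u$, the prior average of $\mathcal R(\varphi,P)$ is at most $n\mathcal W(\mathcal P)$.

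By the minimax theorem (Sion, 1958), every finite subset of $\mathcal P$ admits a $\varphi\in\Phi$ with $\mathcal R(\varphi,P)\le n\mathcal W(\mathcal P)$ on that subset. By compactness, one $\varphi$ works for all of $\mathcal P$.

Put $t=\sqrt{(n/2)\log(1/\alpha)}$ and $\mathcal C=\{u\in\mathcal B:\varphi(u)\le t\}$. On $\mathcal C$ we have $\langle u,r\rangle\ge\langle u,r\rangle+\varphi(u)-t$, so $\mathrm{Pess}(\mathcal C)\le\mathcal W(\mathcal P)+t/n$.

Finally, let $u$ have independent mean-zero coordinates. Round each coordinate independently to an endpoint of its interval, preserving its conditional mean. The result is a copy of $\xi$, so $\mathbb E\varphi(u)\le0$ by Jensen's inequality. McDiarmid's inequality gives $\mathbb P(\varphi(u)>t)\le e^{-2t^2/n}=\alpha$. $\square$

## C Sharpness of Nested KCMC

**Proof of Theorem 2.** Fix $P\in\mathcal P$ and let $z=r-\eta$. Then $u_i^*=\mathbb 1\{z_i\le0\}-\tau$ almost surely. With $\rho(x)=\tau x_++(1-\tau)x_-$, we have
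$$\min_{u\in\mathcal B}\langle u,x\rangle=-\sum_i\rho(x_i),\qquad \mathbb E\langle u^*,r\rangle=-\sum_i\mathbb E\rho(z_i).$$

Let $N=\sum_j\nu_j\psi_j\psi_j^T$, where $\nu_1\ge\dots\ge\nu_n\ge\nu_{n+1}=0$. Since $N=\sum_D(\nu_D-\nu_{D+1})\Pi_D$, every $u\in\mathcal C^{\rm nest}$ satisfies
$$u^TNu\le\mathsf b(N):=\sum_D(\nu_D-\nu_{D+1})b_D^2.\tag{6}$$

For such $u$ we obtain $\langle u,r\rangle\ge-\sum_i\rho(z_i)-\sqrt{\mathsf b(K)}$, because $\eta\in\mathcal E$. The bound $b_D^2\le CD\log(e/\alpha)$ now proves (2). We prove (3) in three steps.

**Step 1: a dual certificate.** Put $R=(I+M)^{-1}$ and $S=I-R=MR$. The definition of $M$ and equation (1) give
$$\eta^TR\eta\le\mu,\qquad L^2\mu=v\operatorname{tr}(M+S).\tag{7}$$
Define the random vectors
$$g=R(u^*-L\eta),\qquad \Delta=-R\eta-Su^*/L ,$$
so that $r+Mg/L=z-\Delta$. For $u\in\mathcal C^{\rm nest}$, inequality (6) gives
$$\mathsf b(M)\ge u^TMu\ge2u^TMg-g^TMg .$$
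Hence
$$\langle u,r\rangle\ge\langle u,z-\Delta\rangle-\frac{g^TMg+\mathsf b(M)}{2L}.$$
Minimizing and taking expectations yields
$$-n\,\mathrm{bias}_P(\mathcal C^{\rm nest})\le\sum_i\mathbb E[\rho(z_i-\Delta_i)-\rho(z_i)]+\frac{\mathbb E\,g^TMg+\mathsf b(M)}{2L}.\tag{8}$$

**Step 2: expansion of the loss.** We have the identity
$$\rho(z_i-\Delta_i)-\rho(z_i)=u_i^*\Delta_i+(\Delta_i-z_i)_+\mathbb 1\{z_i>0\}+(z_i-\Delta_i)_+\mathbb 1\{z_i\le0\}.$$
Write $\Delta_i=\Delta_i'-\epsilon_iu_i^*$ with $\epsilon_i=S_{ii}/L$. Then $\Delta_i'$ is independent of $z_i$, and $\mathbb E\Delta_i'^2\le\mathbb E\Delta_i^2$. By the density bound, the last two terms of the identity have conditional mean, given $\Delta_i'$, at most
$$\frac L2\Big[(\Delta_i'+\tau\epsilon_i)_+^2+(-\Delta_i'+(1-\tau)\epsilon_i)_+^2\Big]\le\frac L2\big(|\Delta_i'|+\epsilon_i\big)^2.$$

Since $0\preceq S\preceq M$, we have $\sum_iS_{ii}^2\le\ell\operatorname{tr}M$. By (7),
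$$\mathbb E\|\Delta\|^2=\|R\eta\|^2+\frac v{L^2}\operatorname{tr}S^2\le\frac{3v}{L^2}\operatorname{tr}M.$$
By the Cauchy–Schwarz inequality, the sum in (8) is therefore at most
$$\mathbb E\langle u^*,\Delta\rangle+\frac L2\mathbb E\|\Delta\|^2+C\sqrt\ell\,n\mathcal G.$$

**Step 3: collecting terms.** Direct calculation gives
$$\mathbb E\langle u^*,\Delta\rangle=-\frac vL\operatorname{tr}S,\qquad \mathbb E\,g^TMg=v\operatorname{tr}(SR)+L^2\eta^TSR\eta.$$
Using $R+S=I$, the right side of (8) is at most
$$\frac L2\eta^TR\eta+\frac{\mathsf b(M)-v\operatorname{tr}S}{2L}+C\sqrt\ell\,n\mathcal G.$$
By (7), this is at most
$$(1+C\sqrt\ell)\,n\mathcal G+\frac{\mathsf b(M)-v\operatorname{tr}M}{2L}.$$

Let $m_j$ be the eigenvalues of $M$, and put $x=\log(n(n+1)/\alpha)$. Since $b_D^2\le vD+\sqrt{2Dx}+2x$, summation by parts gives
$$\mathsf b(M)-v\operatorname{tr}M\le\sqrt{2x}\sum_j\frac{m_j}{\sqrt j}+2xm_1\le C\|M\|_F\log\frac n\alpha .$$
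Finally, $\|M\|_F^2\le n\ell$ and $L\ge1$, which proves (3). $\square$

## D Lower Bound for All Constraint Sets

**Proof of Theorem 3.** We construct a prior on $\mathcal P$ and a coupling of the rewards with $\xi$. Set $\delta=\ell^{1/3}$, which is at most one when $c$ is small.

**Step 1: an auxiliary density.** Choose $h:[0,\infty)\to\mathbb R$ with $h(0)=h'(0)=0$, such that $h''$ is a smooth probability density supported inside $(0,\delta)$ and bounded by $2/\delta$. Then $(x-\delta)_+\le h(x)\le x$, so $a:=\int_0^\infty e^{-h}$ lies in $[1,1+\delta]$. Define
$$H(x)=\begin{cases}h(ax/(1-\tau)),&x\ge0,\\ h(-ax/\tau),&x\le0.\end{cases}$$
The function $e^{-H}$ is a smooth probability density bounded by one. Its distribution function $F$ satisfies $F(0)=\tau$. Also $|H'|\le C$ and $0\le H''\le C/\delta$.

Let $x$ have this density, so that $\mathbb Ex^2\le C$. Direct integration gives
$$\mathbb EH'(x)=0,\qquad \mathbb E\big[(\mathbb 1\{x\le0\}-\tau)H'(x)\big]=-1,\qquad \mathbb EH''(x)=\mathbb EH'(x)^2=:J.\tag{9}$$
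The Cauchy–Schwarz inequality applied to the middle identity gives $J\ge1/v$, while $h'\le1$ gives $J\le a^2/v$. Thus
$$\frac1v\le J\le\frac{(1+\delta)^2}v,\qquad \operatorname{Var}H''(x)\le\frac C\delta.\tag{10}$$

**Step 2: a measure-preserving flow.** Define $\Omega=\arccos((I+M)^{-1})$ by functional calculus. Its eigenvalues lie in $[0,\pi/2)$, and
$$\sec\Omega=I+M,\qquad \Omega^2\preceq\tan^2\Omega=M^2+2M.$$
Put $A=\Omega/\sqrt J$. Let $z_0\in\mathbb R^n$ have independent coordinates with density $e^{-H}$, and let $y_0\sim\mathcal N(0,I)$ be independent of $z_0$. For $0\le t\le1$, solve
$$\dot z_t=Ay_t,\qquad \dot y_t=-AH'(z_t),$$
where $H'$ acts coordinatewise.

The vector field is smooth, globally Lipschitz and divergence-free. It conserves $\sum_iH(z_{t,i})+\|y_t\|^2/2$. By Liouville's theorem, $(z_t,y_t)$ has the law of $(z_0,y_0)$ for every $t$.

Define, with indicators and $F$ acting coordinatewise,
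$$\xi=\mathbb 1\{z_0\le0\}-\tau,\qquad u^*=\mathbb 1\{z_1\le0\}-\tau,$$
$$\theta=-J^{-1/2}(\tan\Omega)\,y_1,\qquad r=\frac{\theta+F(z_1)-\tau}L .$$
The vector $\xi$ has exactly the required coin law. Since $z_1$ is independent of $y_1$, the rewards are conditionally independent given $y_1$. Each is uniform with density $L$, their $\tau$-quantiles form the vector $\eta=\theta/L$, and their worst-case weights are $u^*$.

**Step 3: membership in the model.** Let $\mathcal A$ be the event that $\eta\in\mathcal E$ and $\|\eta\|_\infty\le\tau$. It depends only on $y_1$. On $\mathcal A$ we have $|r_i|\le\tau+(1-\tau)/L\le1$, so the conditional law of $r$ belongs to $\mathcal P$.

The Gaussian vector $\eta$ lies in the range of $K$. By (1) and (10),
$$\mathbb E\,\eta^TK^+\eta=\frac1{JL^2}\sum_{j:\lambda_j>\mu}\frac{\lambda_j^2/\mu^2-1}{\lambda_j}=\frac1{Jv}\le1,$$
where $K^+$ is the pseudoinverse. A centered Gaussian quadratic form $W$ satisfies $\mathbb EW^4\le15(\mathbb EW^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
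$$\mathbb P(W\le0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac1{60}.$$
Hence $\mathbb P(\eta\in\mathcal E)\ge1/60$.

Each $\eta_i$ has variance at most $\ell$. Therefore $\mathbb P(\|\eta\|_\infty>\tau)\le2ne^{-\tau^2/(2\ell)}\le1/120$ when $c$ is small. We conclude that $\mathbb P(\mathcal A)\ge1/120$.

**Step 4: the flow is nearly harmonic.** Put
$$\zeta_t=\operatorname{diag}\big(H''(z_t)-J\big)Ay_t.$$
Then $\ddot y_t=-\Omega^2y_t-A\zeta_t$, and variation of constants gives
$$y_t=\cos(t\Omega)y_0-J^{-1/2}\sin(t\Omega)H'(z_0)-J^{-1/2}\int_0^t\sin((t-s)\Omega)\zeta_s\,ds.$$
Substitute this into the definition of $\theta$ and into $z_1-z_0=A\int_0^1y_t\,dt$. The terms in $y_0$ cancel, leaving the exact identity
$$\theta+z_1-z_0=\frac1J\Big[MH'(z_0)+\int_0^1N_t\zeta_t\,dt\Big],\qquad N_t=\sec\Omega\,\cos(t\Omega)-I.\tag{11}$$
Note that $0\preceq N_t\preceq M$.

By invariance, the variables $H''(z_{t,i})-J$ are independent, centered and independent of $y_t$. Hence
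$$\mathbb E\,\zeta_t^TM\zeta_t=\operatorname{Var}(H'')\sum_iM_{ii}(A^2)_{ii}\le\frac{C\ell}\delta\operatorname{tr}M.$$
Since $\mathbb E\,\xi^TM\xi=v\operatorname{tr}M$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\xi^TN_t\zeta_t|\le C\sqrt{\ell/\delta}\,\operatorname{tr}M.\tag{12}$$

**Step 5: the gain from the coupling.** Whenever $u_i^*-\xi_i$ is nonzero, its sign is opposite to that of $z_{1,i}$. The number $F(z_{1,i})-\tau$ lies between $0$ and $z_{1,i}$, because $e^{-H}\le1$. Therefore
$$L\langle u^*-\xi,r\rangle\ge Z:=\langle u^*-\xi,\theta+z_1\rangle.$$
By (11),
$$Z=\langle u^*,\theta\rangle+\big[\langle u^*,z_1\rangle-\langle\xi,z_0\rangle\big]-\frac1J\,\xi^TMH'(z_0)-\frac1J\int_0^1\xi^TN_t\zeta_t\,dt.$$
We bound the four terms in turn.

- The vectors $u^*$ and $\theta$ are independent, so the first term has second moment at most $n\ell$.
- The bracket is a difference of two identically distributed sums, each of $n$ independent variables with bounded variance. Its mean absolute value is at most $C\sqrt n$.
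- The pairs $(\xi_i,H'(z_{0,i}))$ are independent, centered and bounded. By (9), the third term has mean $\operatorname{tr}M/J$. Its variance is at most $C\|M\|_F^2\le Cn\ell$.
- The fourth term is controlled by (12).

Using (10) and $\delta=\ell^{1/3}$, we obtain
$$\mathbb E\,|Z-v\operatorname{tr}M|\le C\ell^{1/3}\operatorname{tr}M+C\sqrt n.\tag{13}$$

**Step 6: conclusion.** Let $\mathcal C$ be any constraint set. Apply (5) on $\mathcal A$ with $u'=\xi$, and average over $y_1$ given $\mathcal A$:
$$n\,\mathrm{Pess}(\mathcal C)\ge\frac1L\,\mathbb E[Z\mid\mathcal A]-\mathbb E[d_{\mathcal C}(\xi)\mid\mathcal A].$$
Since $\mathbb P(\mathcal A)\ge1/120$, inequality (13) shows that the first term is at least $(1-C\ell^{1/3})\,n\mathcal G-C\sqrt n$.

The Efron–Stein inequality gives $\operatorname{Var}d_{\mathcal C}(\xi)\le n$. By Lemma 1,
$$\mathbb E[d_{\mathcal C}(\xi)\mid\mathcal A]\le n\,\mathrm{Opt}(\mathcal C)+120\sqrt n.$$
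Combining these bounds and dividing by $n$ completes the proof. $\square$

## E Polynomially Decaying Spectra

**Proof of Corollary 1.** Let $\beta<1$ and write $\mu=B^2nk^{-\beta}$ for real $k>1$. Equation (1) becomes
$$L^2B^2nk^{-\beta}=v\sum_{j\le\min(k,n)}\big[(k/j)^\beta-(j/k)^\beta\big].$$
The left side decreases in $k$ and the right side increases. For $1\ll k\le n$, the right side is asymptotic to $2\beta vk/(1-\beta^2)$. Hence
$$k\sim\left(\frac{(1-\beta^2)L^2B^2n}{2\beta v}\right)^{1/(1+\beta)},\qquad \operatorname{tr}M\sim\frac{\beta k}{1-\beta}.$$
This gives the formula for $\mathcal G$, and it shows that $\sqrt n\,\mathcal G\to\infty$. Moreover,
$$\ell\le\frac Cn\sum_{j\le k}(k/j)^{2\beta}\le\frac{C(k+k^{2\beta})\log n}n ,$$
which is polynomially small in $n$. Thus (4) applies.

If $\beta>1$, then $\operatorname{tr}K=O(n)$. The claim follows from (2) and Lemmas 1 and 2. $\square$

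**Proof of Theorem 4.** Let $r=\eta+z$, where the $z_i$ are independent and uniform on $[-\tau/L,(1-\tau)/L]$. This law belongs to $\mathcal P$ if $\eta\in\mathcal E$ and $\|\eta\|_\infty\le\tau$.

For a deterministic vector $\Delta$ with $L\|\Delta\|_\infty\le\tau$, set $u_i=\mathbb 1\{z_i\le\Delta_i\}-\tau$. These coordinates are independent, and $\mathbb Eu=L\Delta$. Direct integration and (5) give
$$n\,\mathrm{Pess}(\mathcal C)\ge-L\langle\Delta,\eta\rangle-\frac L2\|\Delta\|^2-\mathbb E\,d_{\mathcal C}(u).\tag{14}$$

Put $\epsilon=\sqrt{D\log n/n}$. The diagonal entries of $\Pi_D$ are at most $CD/n$. If $\Pi_D\Delta=0$, Hoeffding's inequality and a union bound therefore give
$$\mathbb P(\|\Pi_Du\|_\infty>C\epsilon)\le n^{-2}.\tag{15}$$

**Small ranks.** For $D<n$, take $\eta=c_1\sqrt n\,(D+1)^{-\beta/2}\psi_{D+1}$ and $\Delta=-\eta$, with $c_1$ a sufficiently small constant. The vector
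$$\frac{u-\Pi_Du}{1+\|\Pi_Du\|_\infty/\tau}$$
belongs to $\mathcal C_D^{\rm hard}\subseteq\mathcal C_D^{\rm GP}$. Its $\ell_1$ distance from $u$ is at most $Cn\|\Pi_Du\|_\infty$. Since also $d_{\mathcal C}\le n$, inequalities (14) and (15) show that both sets satisfy
$$\mathrm{Pess}(\mathcal C)\ge cD^{-\beta}-C\epsilon.\tag{16}$$

**Large ranks, hard constraint.** Every $u'\in\mathcal C_D^{\rm hard}$ satisfies
$$\|\Pi_D\xi\|^2=\langle\xi-u',\Pi_D\xi\rangle\le\|\xi-u'\|_1\|\Pi_D\xi\|_\infty.$$
The left side has mean $vD$ and is at most $n$. Applying (15) with $\Delta=0$ and then Lemma 1 gives
$$\mathrm{Opt}(\mathcal C_D^{\rm hard})\ge\frac{vD-1/n}{Cn\epsilon}\ge\frac{c\,\epsilon}{\log n}.\tag{17}$$

**Large ranks, GP constraint.** Take $\eta=c_1\sqrt n\,\psi_1$ and $\Delta=-c_2\sqrt D\,\psi_1$, where $0<c_2\le c_1$. The first two terms on the right of (14) sum to at least $Lc_1c_2\sqrt{nD}/2$.

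Since $\operatorname{Var}u_i\le v+L|\Delta_i|$, we have $\mathbb E\|\Pi_Du\|^2\le(v+Cc_2)D$. Choose $c_2$ so that $v+Cc_2<\sigma^2$. Because $g_j\le1$ and $\chi_D^2(1-\alpha)/D\to1$, Markov's inequality gives $\mathbb P(u\in\mathcal C_D^{\rm GP})\ge c$ for all large $D$. By Lemma 1, the expected distance in (14) is then at most $C\sqrt n$. Hence there is a constant $D_0$ such that
$$\mathrm{Pess}(\mathcal C_D^{\rm GP})\ge c\sqrt{D/n}\qquad\text{for }D\ge D_0.\tag{18}$$
Taking $D=n$ proves the last assertion of the theorem.

**Combining the cases.** Let $\epsilon_*=n^{-\beta/(1+2\beta)}$, and fix a small constant $c_3>0$. If $\epsilon\le c_3\epsilon_*$, then $D\le n^{1/(1+2\beta)}$, and (16) is at least $c\epsilon_*$. Otherwise $D\ge D_0$ for large $n$, and both (17) and (18) are at least $c\epsilon_*/\log n$. $\square$
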